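# On the Worst Case Behavior of the Local Polynomial Regression Estimator with Arbitrary Stochastic Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local polynomial estimator with a stochastic bandwidth is known to be asymptotically normal when the ratio of that bandwidth to a nonstochastic sequence converges to one. Without this condition normality can fail at any given point. We ask at how many points one bandwidth can make it fail. For strong mixing data we obtain the exact asymptotic value of the largest share of points at which a pointwise test can be made to reject, both for global bandwidths and for Lipschitz bandwidth functions. It follows that normality holds in $\mu$-measure for every global bandwidth with $\hat h_n\to0$ and $n\hat h_n\to\infty$ in probability if and only if $\mu([x-r,x+r])\log\log(1/r)\to0$ in $\mu$-measure as $r\to0$. For bandwidth functions with values between two powers of $n$, normality is guaranteed in Lebesgue measure if and only if the Lipschitz constant is $o(1/\log\log n)$.

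## 1 Introduction

Let $\{(Y_t,X_t)\}_{t=1}^n$ be a stationary sample in $\mathbb R^2$ with regression $m(x)=E(Y_t|X_t=x)$. The local polynomial estimator of order $p$ is the vector $\hat\beta_n(x,h)$ that minimizes
$$\sum_{t=1}^n\Big(Y_t-\sum_{j=0}^p\beta_j(X_t-x)^j\Big)^2K\Big(\frac{X_t-x}{h}\Big).$$
Write $T_n(x,h)$ for its centered and standardized version. Masry and Fan (1997) prove that $T_n(x,h_n)$ is asymptotically standard normal for nonstochastic $h_n$ and strong mixing data.

Several authors have carried such results over to a data driven $\hat h_n$. Extending Boente and Fraiman (1995) and Ziegler (2004), Martins-Filho and Saraiva (2012) show under strong mixing that
$$\frac{\hat h_n}{h_n}-1=o_p(1)\quad\text{implies}\quad T_n(x,\hat h_n)\stackrel{d}{\to}N(0,\mathrm{Id}).$$
Li and Li (2010) work under the same type of condition, which has to be verified for each selector and model (see, e.g., Xia and Li, 2002). The uniform in bandwidth results of Einmahl and Mason (2005), Dony et al. (2006) and Varron and Van Keilegom (2011) avoid the condition, but they give rates rather than distributions.

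At a single point some restriction is unavoidable. For IID data and a scalar $t$-statistic, the results of Armstrong and Kolesár (2018) give
$$\sup_{a_n\le h\le b_n}|T_n(x,h)|=(1+o_p(1))\sqrt{2\log\log(b_n/a_n)}\qquad\text{when } b_n/a_n\to\infty .$$
A bandwidth chosen with $x$ in mind can therefore make a test at $x$ reject with probability tending to one.

A selected bandwidth, however, is normally used for a whole curve. In this paper we ask how much of the curve it can spoil. For a global bandwidth the answer is the value of a Kullback–Leibler allocation problem that does not involve the kernel (Theorem 3.1). For a Lipschitz bandwidth function the answer depends on the product of the Lipschitz constant and $\log\log(b_n/a_n)$, and the extremal function is a row of tents of very different sizes (Theorem 3.2). Each theorem yields a necessary and sufficient condition for asymptotic normality at most points.

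The closest probabilistic work is that of Wschebor (1992). He shows that, under Lebesgue measure in $x$, the distribution of normalized smoothed Brownian increments converges almost surely to a normal law as a constant window shrinks. León and Rouault (2019) give the associated large deviations. The Lebesgue case of Theorem 3.1 is a regression counterpart of Wschebor's theorem. To our knowledge the two worst case formulas and their thresholds are new even for Brownian motion.

We borrow several ideas. Averaging coverage over $x$ is familiar from Nychka (1988), and bounding selection effects by relative entropy from Russo and Zou (2020). Our Gaussian comparison uses the Lindeberg method as in Rio (1995) and Neumann (2013), and we control oscillation by differentiating in the bandwidth, as do Martins-Filho and Saraiva (2012). One lower bound uses rejection sampling as in Harsha et al. (2010). The covering by exceptional intervals in Theorem 3.2 is modeled on Taylor (1972).

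## 2 Preliminary Results and Assumptions

Evaluation points lie in $I=[0,1]$, and $I^+$ is a compact interval containing $I$ in its interior. Lebesgue measure is denoted by $|\cdot|$. Put $e_t=Y_t-m(X_t)$ and $\sigma^2(x)=E(e_t^2|X_t=x)$. The following assumptions hold throughout.

**A1.** The process is strictly stationary and strong mixing, with $\sum_l l^{\nu}\alpha(l)^{1-2/\delta}<\infty$ for some $\delta>2$ and $\nu>1-2/\delta$.

**A2.** The density $f$ of $X_t$ and the function $\sigma^2$ are positive and Lipschitz on $I^+$.

**A3.** The density of $(X_0,X_l)$ at $(u,v)$ and the moments $E(e_0^2+e_l^2|X_0=u,X_l=v)$ and $E(|e_0|^\delta\,|X_0=u)$ are bounded uniformly in $l\ge1$ and $u,v\in I^+$.

**A4.** $K$ is a density that is Lipschitz on $\mathbb R$ and vanishes outside $[-1,1]$.

**A5.** $0<a_n\le b_n\to0$ and $na_n\to\infty$.

A1–A4 are essentially the conditions of Martins-Filho and Saraiva (2012), made uniform over an interval. We do not need their assumption A7, which links the mixing rate to the bandwidth.

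With $\mathbf p(v)=(1,v,\dots,v^p)'$ and $v_t=(X_t-x)/h$, let
$$S_n(x,h)=\frac1{nh}\sum_tK(v_t)\mathbf p(v_t)\mathbf p(v_t)',\qquad \Delta_n(x,h)=S_n(x,h)^{-1}\frac1{nh}\sum_tK(v_t)\mathbf p(v_t)e_t ,$$
with $\Delta_n=0$ if $S_n$ is singular. Thus $\Delta_n$ is the noise term of $\mathrm{diag}(h^j)\hat\beta_n$. Let $S=\int K\mathbf p\mathbf p'$ and $\Omega=S^{-1}(\int K^2\mathbf p\mathbf p')S^{-1}$, and define
$$T_n(x,h)=\frac{\sqrt{nhf(x)}}{\sigma(x)}\,\Omega^{-1/2}\Delta_n(x,h).$$
For a bounded $\psi$ vanishing outside $[-1,1]$ and a two-sided Brownian motion $W$, write
$$Z_n[\psi](x,h)=\frac{\sum_t\psi(v_t)e_t}{\sigma(x)\sqrt{nhf(x)}},\qquad G[\psi](x,h)=\frac1{\sqrt h}\int\psi\Big(\frac{v-x}h\Big)dW(v).$$
We omit $[\psi]$ when $\psi$ is $k=\Omega^{-1/2}S^{-1}\mathbf pK$. Then $G(x,h)$ has the standard normal law $\gamma$ on $\mathbb R^{p+1}$.

For $F\in C^3(\mathbb R^d)$ let $\|F\|=\sum_i\sup|\partial_iF|+\sum_{i,j}\sup|\partial_{ij}F|+\sum_{i,j,l}\sup|\partial_{ijl}F|$.

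**Lemma 2.1.** *For $i\le d$ let $x_i\in I$ and $h_i\in[a,b]$, and let $|\psi_i|\le C_0$ vanish outside $[-1,1]$. Suppose $na\ge1$, $b\le1$ and $[-b,1+b]\subset I^+$. Then*
$$\big|EF\big((Z_n[\psi_i](x_i,h_i))_i\big)-EF\big((G[\psi_i](x_i,h_i))_i\big)\big|\le C\|F\|\,r_n(a,b),\qquad r_n(a,b)=b^c+(na)^{-c},$$
*where $c,C>0$ depend only on $C_0$ and A1–A3.*

A *test set* is a Borel set $A\subset\mathbb R^{p+1}$ with $\gamma(\partial A)=0$ and $\pi:=\gamma(A)\in(0,1)$. We fix one from now on. A jointly measurable $[0,1]$-valued field $\Psi(x,h)$ is *local* if it is determined by the increments of $W$ on $[x-h,x+h]$. The next lemma reduces our problem to one about local fields.

**Lemma 2.2.** *For every $\varepsilon'>0$ there are $\eta\in(0,1)$, random sets $D_n\subset I$ with $\sup_xP(x\in D_n)\to0$, $[0,1]$-valued functions $\Psi_n^\pm(x,h)$ of the sample, and local fields $\Psi^\pm$ with the following properties.*

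*(a) If $x\notin D_n$, $h\in[a_n,b_n]$ and $h\le h'\le e^\eta h$, then $\Psi_n^-(x,h)\le\mathbf 1_A(T_n(x,h))\le\Psi_n^+(x,h')$.*

*(b) $E|\Psi^\pm(x,h)-\mathbf 1_A(G(x,h))|\le\varepsilon'$, and $\Psi^-=g(G)$ for a Lipschitz $g$ with $0\le g\le\mathbf 1_A$.*

*(c) Fix a sign. For $l\le M$ let $F_{n,l}$ and $F_l$ be the integrals of $\Psi_n^\pm$ and $\Psi^\pm$ against a nonrandom measure $\mu^{(l)}$ of mass at most one on $I\times[a,b]$, with $a,b$ as in Lemma 2.1. For all $y$ and $\varepsilon>0$,*
$$P(\max_lF_{n,l}>y+\varepsilon)\le P(\max_lF_l>y)+C_{\varepsilon,\varepsilon'}M^3r_n(a,b).$$
*The same holds with $F_{n,l}$ and $F_l$ interchanged.*

Two more lemmas are needed for bandwidth functions. Put $\mathcal E_t(U)=t^{-1}\log Ee^{tU}$ and $\Theta_B=\int_0^B\mathbf 1_A(G(x,1))dx$. Define
$$\Lambda(t)=\lim_{B\to\infty}\frac{\mathcal E_t(\Theta_B)}B,\qquad \Gamma(\kappa)=\inf_{t>0}\Big\{\frac\kappa{2t}+\int_0^1\Lambda(ty)\,dy\Big\}.\tag{1}$$
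For an interval $J$ and a given $\varepsilon\in(0,1/2)$, let $H_J(x)=\varepsilon|J|+\mathrm{dist}(x,J^c)$ be the raised tent over $J$.

**Lemma 2.3.** *(a) The limit $\Lambda$ exists, is continuous and nondecreasing, and $\Lambda(0+)=\pi$. The function $\Gamma$ is continuous and nondecreasing, with $\Gamma(0)=\pi$ and $\Gamma\le1$.*

*(b) Given $\kappa>0$ and $\varepsilon$, there is $\varepsilon'>0$ such that the following holds for all large $L$, with $\lambda=\kappa/L$. Let $H$ be 1-Lipschitz on a compact interval $J$, with $0<H\le H_J$. Let $\Psi$ be local and $F=|J|^{-1}\int_J\Psi(x,\lambda H(x))dx$. If $E|\Psi-\mathbf 1_A(G)|\le\varepsilon'$ everywhere, then*
$$P(F>\Gamma(\kappa)+9\varepsilon)\le e^{-(1+\varepsilon)L},\tag{2}$$
$$P(F>\Gamma(\kappa)-5\varepsilon)\ge e^{-(1-\varepsilon/2)L}\quad\text{when }H=H_J.\tag{3}$$
*If instead $E\Psi\le\pi+\varepsilon$ everywhere, then*
$$P(F>\pi+3\varepsilon)\le e^{-\varepsilon^3L/(2\kappa)}.\tag{4}$$

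**Lemma 2.4.** *Let $H$ be 1-Lipschitz on $I$, zero at the endpoints and positive between them, and let $c_0=\varepsilon^2/96$. There are finitely many disjoint intervals $J\subset I$, of total length at least $1-\varepsilon$, on each of which $c_0|J|\le H\le\varepsilon|J|/2+\mathrm{dist}(\cdot,J^c)$.*

## 3 Main Results

A stochastic bandwidth is any measurable function of the sample. Its construction may use the true $m$, as it would for someone searching for rejections of a true null hypothesis. Suprema are understood in outer probability where necessary.

Let $\mathrm{kl}(q)=q\log\frac q\pi+(1-q)\log\frac{1-q}{1-\pi}$. For a probability measure $\mu$ on $I$ define
$$V(\mu,r,L)=\sup\Big\{\sum_i\mu(J_i)(q_i-\pi):\ \sum_i\mathrm{kl}(q_i)\le L\Big\}.$$
The supremum runs over finite families of disjoint intervals $J_i$ of length at most $r$ and numbers $q_i\in[\pi,1]$. In words, raising the rejection probability on $J_i$ to $q_i$ costs $\mathrm{kl}(q_i)$, and the budget is $L$. Put
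$$V_n=\sup\{V(\mu_n,b_ne^{-u},\log u):1\le u\le\log(b_n/a_n)\},$$
with $V_n=0$ if the range of $u$ is empty.

**Theorem 3.1.** *Let $\mu_n$ be probability measures on $I$.*

*(a) If $\sup_x\mu_n([x,x+b_n])\to0$, then*
$$\sup_{a_n\le h\le b_n}\mu_n\{x:T_n(x,h)\in A\}=\pi+V_n+o_p(1),$$
*and some stochastic bandwidth attains the supremum up to $o_p(1)$.*

*(b) For arbitrary $\mu_n$ and any $u_n\to\infty$ with $u_n\le\log(b_n/a_n)$, some stochastic bandwidth $\hat h_n\in[a_n,b_n]$ satisfies*
$$\int P(T_n(x,\hat h_n)\in A)\,d\mu_n(x)\ge\pi+V(\mu_n,b_ne^{-u_n},\log u_n)-o(1).$$

Call $\hat h_n$ *admissible* if $\hat h_n\to0$ and $n\hat h_n\to\infty$ in probability. Let $\rho_n(x)$ be the uniform distance between the distribution functions of $T_n(x,\hat h_n)$ and $\gamma$.

**Corollary 3.1.** *(a) Let $\mu$ be a probability measure on $I$. Then $\int\rho_n\,d\mu\to0$ for every admissible bandwidth if and only if*
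$$\mu([x-r,x+r])\log\log(1/r)\to0\quad\text{in $\mu$-measure as }r\downarrow0.\tag{5}$$

*(b) For every admissible bandwidth, the set $\{x:\liminf_n\rho_n(x)>0\}$ has Hausdorff dimension zero. It is at most countable if $\log(\hat h_n/h_n)=O_p(1)$ for some nonstochastic $h_n$.*

We now let the bandwidth depend on $x$. Let $\mathcal H_n(\lambda)$ be the set of functions $h:I\to[a_n,b_n]$ with Lipschitz constant at most $\lambda$, and put $L_n=\log\log(b_n/a_n)$.

**Theorem 3.2.** *Suppose that $b_n/a_n\to\infty$ and $b_nL_n\to0$. If $\lambda_nL_n\to\kappa\in[0,\infty)$, then*
$$\sup_{h\in\mathcal H_n(\lambda_n)}\big|\{x\in I:T_n(x,h(x))\in A\}\big|\stackrel{p}{\to}\Gamma(\kappa),$$
*and some stochastic bandwidth function in $\mathcal H_n(\lambda_n)$ attains this limit.*

**Corollary 3.2.** *Suppose that $b_n/a_n\to\infty$ and $b_nL_n\to0$, and define $\rho_n(x)$ using $\hat h_n(x)$. Then $\int_I\rho_n(x)dx\to0$ for every stochastic $\hat h_n\in\mathcal H_n(\lambda_n)$ if and only if $\lambda_nL_n\to0$. If $\lambda_nL_n\to\infty$, some such $\hat h_n$ makes the two-sided test for $m(x)$ reject on a set of measure $1-o_p(1)$.*

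These results concern the noise term, but $T_n$ enters the proofs only through Lemma 2.2(a). That lemma is unaffected by a perturbation of $T_n$ that vanishes uniformly off $D_n$. If $m^{(p+1)}$ is bounded on $I^+$, the standardized bias is $O(\sqrt{nh^{2p+3}})$ off $D_n$. Hence, when $nb_n^{2p+3}\to0$, all the results hold for the estimator centered at the true regression and its derivatives.

## 4 Examples

*Usual selectors.* Lebesgue measure satisfies (5). So a cross validated or plug in bandwidth, truncated to any range allowed by A5, gives asymptotic normality in measure. Nothing about the convergence of the selector is required.

*A grid of points.* Let $\mu_n$ be uniform on $N_n\to\infty$ points more than $b_n$ apart, with $b_n/a_n\ge e$. By convexity, $\pi+V_n$ is the largest $q\le1$ with $\mathrm{kl}(q)\le L_n/N_n$. The nominal share of rejections is thus guaranteed exactly when $L_n/N_n\to0$. For $\pi=0.05$ the formula gives the following values.

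| $\lim L_n/N_n$ | 0 | 0.021 | 0.225 | 0.830 | 1.697 | $\ge\log20$ |
|---|---|---|---|---|---|---|
| Largest share of rejections | 0.05 | 0.10 | 0.25 | 0.50 | 0.75 | 1 |

*A moving target.* Convergence in measure cannot be improved to convergence almost everywhere. Take $a_n=n^{-1/4}$ and $b_n=n^{-1/6}$. Let $\mu_n$ be uniform on an interval of length at most $a_n$, and let successive intervals tile $I$ over and over. Theorem 3.1(b) gives an admissible bandwidth with $\int P(T_n(x,\hat h_n)\in A)d\mu_n\to1$. Hence $\limsup_nP(T_n(x,\hat h_n)\in A)=1$ for almost every $x$.

## 5 Final Remarks

We have determined how far an unrestricted stochastic bandwidth can move the local polynomial estimator from its normal limit. A condition such as ratio consistency is needed to protect a point named in advance, and our results do not replace it there. It is not needed to protect most points of a curve. Since $L_n$ grows very slowly, our limits should not be read as finite sample approximations. The function $\Lambda$ is not given in closed form, but (8) below approximates it with an explicit error bound.

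## Appendix: Proofs

**Proof of Lemma 2.1.** Let $\xi_t\in\mathbb R^d$ be the $t$-th summand of the first vector, so that $E\xi_t=0$. Let $\zeta_t$ be IID copies of $n^{-1/2}$ times the Gaussian vector, independent of the sample. Put $\theta=1-2/\delta$ and $\bar h=\sqrt{h_ih_j}$. By A2 and A3, for $s\ne t$,
$$\|\xi_{ti}\|_\delta\le\frac{Ch_i^{-\theta/2}}{\sqrt n},\qquad E|\xi_{sj}\xi_{ti}|+E|\xi_{sj}|E|\xi_{ti}|\le\frac{C\bar h}n,\qquad|E\xi_{ti}\xi_{tj}-E\zeta_{ti}\zeta_{tj}|\le\frac{Cb}n .$$
Suppose $U_s$ depends on the observations up to time $s$ and $U'$ on observation $t$, with $|U_s|\le|\xi_{sj}|$ and $|U'|\le|\xi_{ti}|$. Davydov's inequality $|\mathrm{Cov}(U_s,U')|\le8\alpha(t-s)^\theta\|U_s\|_\delta\|U'\|_\delta$ gives
$$\sum_{s<t}|\mathrm{Cov}(U_s,U')|\le\frac Cn\sum_{l\ge1}\min\{\bar h,\alpha(l)^\theta\bar h^{-\theta}\}\le\frac Cn\big(\bar h^{1-\beta}+\bar h^{\nu\beta-\theta}\big)\le\frac{Cb^c}n.\tag{6}$$
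Here we split the sum at $\bar h^{-\beta}$, with $\theta/\nu<\beta<1$, and used A1.

Let $R_t=\xi_1+\dots+\xi_t$ and $F_t(z)=EF(z+\zeta_{t+1}+\dots+\zeta_n)$. The difference to be bounded is the sum over $t$ of $EF_t(R_{t-1}+\xi_t)-EF_t(R_{t-1}+\zeta_t)$. Let $\chi_t=\mathbf 1(|e_t|\le\sqrt{na})$ and $\delta'=\min(\delta,3)$. We have $|\xi_{tl}|\le C|e_t|/\sqrt{na}$ and
$$E\big[|\xi_{ti}\xi_{tj}|\min(1,|e_t|/\sqrt{na})\big]\le Cn^{-1}(na)^{1-\delta'/2}.$$
Expand to second order in $\zeta_t$. In $\xi_t$, expand to second order when $\chi_t=1$ and to first order otherwise. Up to $O(\|F\|r_n(a,b)/n)$, the $t$-th term equals
$$\sum_i\mathrm{Cov}(\partial_iF_t(R_{t-1}),\xi_{ti})+\frac12\sum_{i,j}\mathrm{Cov}(\partial_{ij}F_t(R_{t-1}),\xi_{ti}\xi_{tj}\chi_t).$$
For $\phi=\partial_iF_t$ or $\partial_{ij}F_t$, write $\phi(R_{t-1})-\phi(0)=\sum_{s<t}(\phi(R_s)-\phi(R_{s-1}))$. Each increment equals $\sum_lc_{sl}\xi_{sl}$, where $c_{sl}$ depends on the observations up to $s$ and $|c_{sl}|\le\sup|\partial_l\phi|$. Since $|\xi_{tj}|\chi_t\le C$, (6) bounds both sums by $C\|F\|b^c/n$. $\square$

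**Proof of Lemma 2.2.** The argument for (6), with $e_t$ replaced by 1, gives $\mathrm{Var}((nh)^{-1}\sum_t\psi(v_t))\le C/(nh)$. By A4, the entries of $S_n$ and their derivatives in $\log h$ are averages of this form. Apply $\sup|\phi|\le|\phi(s_0)|+\int|\phi'|$ to $S_n-ES_n$ on each unit interval of $\log h$, and sum the geometric series. Since $\|ES_n-f(x)S\|\le Ch$, we obtain
$$\sup_{x\in I}E\sup_{a_n\le h\le b_n}\|S_n(x,h)-f(x)S\|\le C\big(b_n+(na_n)^{-1/2}\big).\tag{7}$$

Choose smooth $[0,1]$-valued functions $g$ and $g_0$, compactly supported in the interiors of $A$ and $A^c$, with $\int g\,d\gamma\ge\pi-\varepsilon'$ and $\int g_0\,d\gamma\ge1-\pi-\varepsilon'/2$. Let $2\tau>0$ be less than the distance of either support from $\partial A$.

When $S_n$ is invertible, $T_n=M_nZ_n$ with $M_n=f(x)\Omega^{-1/2}S_n^{-1}S\Omega^{1/2}$. Let $D_n$ be the set of $x$ at which the inner supremum in (7) exceeds a constant. Take the constant so small that, off $D_n$, $S_n$ is invertible and $|M_nz-z|\le\tau$ for all $z$ within $\tau$ of either support. Off $D_n$ we then have $T_n\in A$ if $Z_n\in\operatorname{supp}g$, and $T_n\notin A$ if $Z_n$ is within $\tau$ of $\operatorname{supp}g_0$.

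Put $\dot k(v)=k(v)/2+v\,dk(v)/dv$. The map $s\mapsto Z_n(x,he^{-s})$ is absolutely continuous with derivative $Z_n[\dot k](x,he^{-s})$. Its oscillation on $[0,\eta]$ is therefore at most
$$O_n(x,h)=\int_0^\eta\big(1+|Z_n[\dot k](x,he^{-s})|^2\big)^{1/2}ds .$$
Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define
$$\Psi_n^-=g(Z_n),\qquad\Psi_n^+=1-g_0(Z_n)\big(1-\chi(2O_n/\tau-1)\big).$$
Define $O$ and $\Psi^\pm$ in the same way from $G$. If $\Psi_n^+(x,h')<1$, then $Z_n(x,h)$ is within $\tau$ of $\operatorname{supp}g_0$. This proves (a). Since $P(O>\tau/2)\le C\eta/\tau$, (b) holds for small $\eta$.

For (c), consider $1-\prod_l(1-\chi((F_{n,l}-y)/\varepsilon))$. It lies between the indicators of $\max_lF_{n,l}>y+\varepsilon$ and of $\max_lF_{n,l}>y$. Suppose first that all integrals, including the one in $O_n$, are replaced by finite averages. Averaging does not increase $\|\cdot\|$, and the chain rule gives
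$$\|\phi(\phi_1,\dots,\phi_M)\|\le C\|\phi\|(1+\max_l\|\phi_l\|)^3 .$$
Our expression is therefore a function of finitely many kernel sums with norm at most $CM^3$, whatever the number of terms in the averages, and Lemma 2.1 applies. To recover the integrals, take the averages over IID points drawn from the normalized measures of integration. Then use the law of large numbers and bounded convergence, first for the inner integral and then for the outer ones. $\square$

**Proof of Lemma 2.3.** (a) Deleting $[B-2,B]$ splits $\Theta_{B+B'}$ into independent parts. Hence $|\mathcal E_t(\Theta_{B+B'})-\mathcal E_t(\Theta_B)-\mathcal E_t(\Theta_{B'})|\le2$. By Fekete's subadditive lemma the limit exists, and
$$|B^{-1}\mathcal E_t(\Theta_B)-\Lambda(t)|\le2/B\quad\text{for all }t>0.\tag{8}$$
So $\Lambda$ inherits the stated properties from $B^{-1}\mathcal E_t(\Theta_B)$. Those of $\Gamma$ follow from (1), which exhibits it as an infimum of increasing affine functions.

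(b) By scaling and translation take $J=[0,1]$. Put $B=4/\varepsilon$, $t^*=\kappa/\varepsilon$ and $\varepsilon'=\varepsilon e^{-2t^*B}/2$. Let $x_1=0$, $h_i=\lambda H(x_i)$ and $x_{i+1}=x_i+(B+4)h_i$, and retain the indices with $x_{i+1}\le1$. Let $w_i=Bh_i\le B\lambda$, and let $U_i$ be the average of $\Psi(x,\lambda H(x))$ over $[x_i,x_i+w_i]$.

On $[x_i,x_{i+1}]$ the bandwidth is $h_i(1+O(\lambda))$. The gaps of length $4h_i$ therefore make the $U_i$ independent. For large $L$, the sum $F'=\sum w_iU_i$ satisfies $0\le F-F'\le1-\sum w_i\le\varepsilon$. Since $\sum w_i^2\le B\lambda$, Hoeffding's inequality gives (4).

Let $U_i^0$ be the average of $\mathbf 1_A(G(x,h_i))$ over the same block. It is distributed as $\Theta_B/B$. Because $\gamma(\partial A)=0$, we have $E|U_i-U_i^0|\le\varepsilon'+o(1)$ uniformly. For $0<t\le t^*$ put $s=2t/\lambda$. Then
$$\mathcal E_s(F')=\sum_iw_i\mathcal E_{sw_i}(U_i),\qquad sw_i=2tBH(x_i)\le2t^*B.$$
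For $[0,1]$-valued variables, $|\mathcal E_v(U)-\mathcal E_v(U^0)|\le e^vE|U-U^0|$. Together with (8) and the uniform continuity of $\Lambda$ on $(0,2t^*]$, this gives
$$\Big|\mathcal E_s(F')-\int_0^1\Lambda(2tH(x))dx\Big|\le3\varepsilon .$$
Write $\Lambda_0(t)=\int_0^1\Lambda(ty)dy$. Since $\Lambda$ is monotone with values in $[0,1]$, it follows that
$$\mathcal E_s(F')\le\Lambda_0(t)+5\varepsilon,\qquad\text{and}\qquad\mathcal E_s(F')\ge\Lambda_0(t)-3\varepsilon\ \text{ if }H=H_J.\tag{9}$$

As $\Lambda_0$ is nondecreasing and $\kappa/(2t^*)=\varepsilon/2$, some $t\le t^*$ satisfies $\kappa/(2t)+\Lambda_0(t)\le\Gamma(\kappa)+\varepsilon$. For this $t$ we have $L/s=\kappa/(2t)\le2$. Markov's inequality gives $P(F'>\mathcal E_s(F')+(1+\varepsilon)L/s)\le e^{-(1+\varepsilon)L}$, and (2) follows from (9).

For (3), let $P_s$ have density proportional to $e^{sF'}$, with expectation $E_s$. Its relative entropy is $s(E_sF'-\mathcal E_s(F'))\ge0$. Choose the first $s\le2t^*/\lambda$ at which this equals $(1-\varepsilon)L$, or $s=2t^*/\lambda$ if there is none. By (9), $E_sF'$ is at least $\Lambda_0(t)+(1-\varepsilon)\kappa/(2t)-3\varepsilon$ in the first case and $\Lambda_0(t^*)-3\varepsilon$ in the second. Both are at least $\Gamma(\kappa)-4\varepsilon$.

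The $U_i$ remain independent under $P_s$, so $|F'-E_sF'|\le\sqrt{B\lambda}$ with $P_s$-probability at least $3/4$. On that event $\log(dP_s/dP)\le(1-\varepsilon)L+O(\sqrt L)$. This proves (3). $\square$

**Proof of Lemma 2.4.** Put $\tau=\varepsilon/4$ and $s_j=2^{-j}$. Let $E_j$ be the union of those components of $\{H>s_j\}$ whose length is at least $s_j/\tau^2$. The sets $E_j$ increase from $E_0=\emptyset$ to $(0,1)$.

Consider a component of $E_j\setminus\overline{E_{j-1}}$. On it $H>s_j$. We have $H\le2s_j$ at its endpoints, and also at some point of every subinterval of length $2s_j/\tau^2$, since otherwise that subinterval would lie in $E_{j-1}$. Discard the component if it is shorter than $s_j/\tau$. Otherwise, as long as a piece is longer than $6s_j/\tau^2$, cut it at a point of its middle third where $H\le2s_j$. The final pieces satisfy $s_j/\tau\le|J|\le6s_j/\tau^2$ and have $H\le2\tau|J|$ at their endpoints. This gives the stated inequalities.

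It remains to bound what was discarded. Let $N_i$ be the number of components of $E_i$ that do not meet $E_{i-1}$. All such components are disjoint, so $\sum_iN_is_i\le\tau^2$. The set $E_{j-1}$ has at most $\sum_{i<j}N_i$ components, and each interval discarded at level $j$ shares an endpoint with one of them. The discarded length is thus at most
$$\sum_j\frac{2s_j}\tau\sum_{i<j}N_i=\frac2\tau\sum_iN_is_i\le\frac\varepsilon2 .$$
Stop at a level $j$ with $|E_j|\ge1-\varepsilon/2$. $\square$

**Proof of Theorem 3.1.** Pinsker's inequality $\mathrm{kl}(q)\ge2(q-\pi)^2$ shows that every family allowed in $V(\mu,r,L)$ satisfies
$$\sum_i\mu(J_i)(q_i-\pi)\le\big(L\max_i\mu(J_i)/2\big)^{1/2}.\tag{10}$$
By convexity of kl, multiplying every $q_i-\pi$ by $\vartheta\in(0,1)$ multiplies the cost by at most $\vartheta$. In particular $V(\mu,r,(1+\varepsilon)L)\le V(\mu,r,L)+\varepsilon$.

*Step 1: the upper bound.* Fix $\varepsilon\in(0,1)$, put $R=2/\varepsilon$, and use Lemma 2.2 with $\varepsilon'=\pi\varepsilon$. Given $h$, remove from the line gaps of length $2h$ with period $Rh$. For some translation the gaps have $\mu_n$-mass at most $\varepsilon$. Let $J_i$ be the remaining intervals of positive mass $w_i$. Let $U_i$ be the $\mu_n$-average of $\Psi^+(\cdot,h)/(1+\varepsilon)$ over $J_i$.

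The $U_i$ are independent, lie in $[0,1]$ and have mean at most $\pi$. Hence $Ee^{vU_i}\le1-\pi+\pi e^v$ for $v\ge0$. With $q_i(t)=\pi e^{tw_i}/(1-\pi+\pi e^{tw_i})$, Markov's inequality gives
$$P\Big(\sum w_iU_i>\sum w_iq_i(t)\Big)\le\exp\Big(-\sum\mathrm{kl}(q_i(t))\Big).$$
Either the last sum equals $L$ for some $t$, or $q_i\equiv1$ is within the budget $L$. In both cases $P(\sum w_iU_i>\pi+V(\mu_n,Rh,L))\le e^{-L}$. By Lemma 2.2(c),
$$P\Big(\int\Psi_n^+(x,h)d\mu_n>\pi+V(\mu_n,Rh,L)+3\varepsilon\Big)\le e^{-L}+Cr_n(h,h).\tag{11}$$

Apply (11) to every $h_j=b_ne^{-j\eta}\ge a_n$, $j\ge0$. The last terms sum to $O(r_n(a_n,b_n))=o(1)$. Write $Rh_j=b_ne^{-u_j}$, and fix a large $u_*$.

For $u_j\ge u_*$ take $L=(1+\varepsilon)\log u_j$. Then $V(\mu_n,Rh_j,L)\le V_n+\varepsilon$, and the sum of the terms $e^{-L}=u_j^{-1-\varepsilon}$ is small when $u_*$ is large. The number of remaining $j$ is bounded in $n$. For them take a large constant $L$, so that $V(\mu_n,Rh_j,L)\to0$ by (10) and the hypothesis of (a).

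Since $E\mu_n(D_n)\to0$, Lemma 2.2(a) shows that the supremum in (a) is at most $\pi+V_n+5\varepsilon$ with probability tending to one.

*Step 2: a range of scales for (b).* Write $u=u_n$, $L=\log u$ and $V=V(\mu_n,b_ne^{-u},L)$. Take a family whose value is within $\varepsilon$ of $V$. Multiply each $q_i-\pi$ by $1-\varepsilon$, and then drop the indices with $q_i<\pi+\varepsilon$ or $\mu_n(J_i)=0$. By Pinsker's inequality $N\le L/(2\varepsilon^2)$ intervals remain, and
$$\sum\mathrm{kl}(q_i)\le(1-\varepsilon)L,\qquad\sum\mu_n(J_i)(q_i-\pi)\ge V-3\varepsilon,\qquad q_i\le1-\varepsilon(1-\pi).$$

Pick $x_i\in J_i\cap I$. Divide $(b_ne^{-3u/4},b_ne^{-u/4}]$ into $\lceil L^3\rceil$ ranges $(s,s']$ with equal ratios $s'/s$. At most $N^2$ ranges contain a distance $|x_i-x_{i'}|$. At most $1/\varepsilon$ ranges have $\mu_n\{x:s<\min_i|x-x_i|\le s'\}>\varepsilon$. For large $n$ we can fix a range with neither property.

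Since $s'>4s$, the relation $|x_i-x_{i'}|\le s$ is an equivalence. In the $j$-th class choose a point $y_j$ with the largest $q_i$, and call this value $q_j^*$. The sets $C_j=[y_j-2s,y_j+2s]$ and $C_\infty=\{x:\min_i|x-x_i|>s'\}$ are disjoint, and their total mass is at least $1-\varepsilon$. Each $J_i$ lies in the $C_j$ of its class, so
$$\sum_j\mu_n(C_j)(q_j^*-\pi)\ge V-3\varepsilon.\tag{12}$$

*Step 3: selecting a scale.* Let $h_l=se^{lL^2}$ for $0\le l\le M$, where $M$ is the largest integer with $2h_M\le s'$. Then $M\sim u/(2L^5)$. For $l\ge1$, obtain $\tilde G_{jl}$ from $G(y_j,h_l)$ by replacing the noise on $[y_j-h_{l-1},y_j+h_{l-1}]$ with a fresh independent copy. The $\tilde G_{jl}$ are IID with law $\gamma$. They are independent of all $G(x,h_l)$ with $x\in C_\infty$. As $k$ is bounded and Lipschitz,
$$\sup_{j}\sup_{x\in C_j}E\max_{1\le l\le M}|G(x,h_l)-\tilde G_{jl}|\le CMe^{-L^2/2}\to0.\tag{13}$$

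Let $\varphi_j$ equal $q_j^*/\pi$ on $A$ and $(1-q_j^*)/(1-\pi)$ off $A$. Let $P^*$ have density $\varphi(z)=\prod_j\varphi_j(z_j)$ with respect to the law of a row $(\tilde G_{jl})_j$. Under $P^*$, $\log\varphi$ has mean at most $(1-\varepsilon)L$ and variance $O(L)$. Hence $P^*(\varphi\le u^{1-\varepsilon/2})\to1$.

Accept each row independently with probability $u^{-1+\varepsilon/2}\varphi\,\mathbf 1(\varphi\le u^{1-\varepsilon/2})$, evaluated at that row. Let $\hat l$ be the first accepted index, or 1 if there is none. Because $Mu^{-1+\varepsilon/2}\to\infty$, row $\hat l$ has a law within $o(1)$ of $P^*$ in total variation.

By (13), $Eg(G(x,h_{\hat l}))\ge q_j^*-\varepsilon-o(1)$ uniformly on $C_j$. By independence, $Eg(G(x,h_{\hat l}))\ge\pi-\varepsilon$ on $C_\infty$. With (12) we get
$$E\max_l\int\Psi^-(x,h_l)d\mu_n\ge\pi+V-5\varepsilon-o(1).$$
All $h_l$ lie in $[a_ne^{u/4},b_ne^{-u/4}]$, so the error in Lemma 2.2(c) is $O(u^3e^{-cu/4})=o(1)$. Let $\hat h_n$ be the $h_l$ that maximizes $\int\Psi_n^-(x,h_l)d\mu_n$. Integrating Lemma 2.2(c) over $y\in[0,1]$ and using Lemma 2.2(a) gives (b) up to $6\varepsilon$. Now let $\varepsilon\to0$ slowly.

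*Step 4: conclusion of (a).* Let $\mathcal R_n$ be the supremum of $E\mu_n\{x:T_n(x,\hat h_n)\in A\}$ over stochastic bandwidths in $[a_n,b_n]$. By Lemma 2.2, the constant bandwidth $b_n$ gives $\mathcal R_n\ge\pi-o(1)$. Along any subsequence on which $V_n$ stays away from zero, (10) forces the near maximizers $u_n$ in its definition to diverge, and (b) applies. Hence $\mathcal R_n\ge\pi+V_n-o(1)$.

For a nearly optimal $\hat h_n$, consider the bounded variable $\mu_n\{x:T_n(x,\hat h_n)\in A\}-\pi-V_n$. Its mean is at least $-o(1)$, and its positive part is $o_p(1)$ by Step 1. It is therefore $o_p(1)$. $\square$

**Proof of Corollary 3.1.** For any $\mu_n$, $\int\rho_nd\mu_n\to0$ if and only if
$$\int\big(P(T_n(x,\hat h_n)\in A)-\gamma(A)\big)^+d\mu_n\to0\quad\text{for every test set }A.\tag{14}$$
Necessity follows from the portmanteau theorem. For sufficiency, apply (14) to a finite grid of orthants and to their complements.

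Suppose that the hypothesis of Theorem 3.1(a) holds, that $V_n\to0$ for every $\pi$, and that $P(a_n\le\hat h_n\le b_n)\to1$. We claim that (14) holds. Let $B_n$ be the set where its integrand is positive. If (14) fails, the integral, and hence $\mu_n(B_n)$, stays away from zero along a subsequence. There the measures $\mu_n(\cdot|B_n)$ satisfy the same hypotheses, and Theorem 3.1(a) gives a contradiction.

(a) Let $E_{r,\varepsilon}$ be the set where the expression in (5) exceeds $\varepsilon$. Assume (5), so that $\mu$ has no atoms. An admissible bandwidth lies, with probability tending to one, in some range satisfying A5. For $r=b_ne^{-u}$ we have $\log u\le\log\log(1/r)$. An interval of length at most $r$ and mass greater than $\varepsilon/\log\log(1/r)$ lies in $E_{r,\varepsilon}$. Applying (10) to the other intervals gives
$$V_n\le\sup_{r\le b_n}\mu(E_{r,\varepsilon})+\sqrt{\varepsilon/2}.$$
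Thus $V_n\to0$, and the claim applies.

Conversely, suppose $\mu(E_{r,\varepsilon})>\varepsilon$ for some $\varepsilon$ and arbitrarily small $r$, and put $L=\log\log(1/r)$. A subset of $E_{r,\varepsilon}$ whose points are more than $2r$ apart has at most $L/\varepsilon$ elements. So $E_{r,\varepsilon}$ is covered by at most $5L/\varepsilon$ disjoint intervals of length $r$. For a fixed $q>\pi$ with $\mathrm{kl}(q)\le\varepsilon/10$, we get $V(\mu,r,L/2)\ge(q-\pi)\varepsilon$.

Let $a_n\to0$ run through such values of $r$ so slowly that $na_n\to\infty$. Take $b_n=\sqrt{a_n}$ and $u_n=\log(b_n/a_n)$, so that eventually $\log u_n\ge L/2$. Theorem 3.1(b) gives an admissible bandwidth that violates (14).

(b) If this Borel set had positive dimension, Frostman's lemma would give a probability measure on it with $\mu([x-r,x+r])\le Cr^s$ for some $s>0$. This contradicts (a) and Fatou's lemma.

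For the second assertion, suppose $\liminf_n\rho_n(x_i)>\varepsilon$ at distinct points $x_1,x_2,\dots$. Put $a_n=h_n/N_n$ and $b_n=N_nh_n$. Let $N_n\to\infty$ so slowly that A5 holds, the first $N_n$ points are more than $b_n$ apart, and $\rho_n>\varepsilon$ at all of them. For the uniform measure on these points, (10) gives $V_n^2\le\log\log(N_n^2)/(2N_n)\to0$. This contradicts the claim. $\square$

**Proof of Theorem 3.2.** The classes $\mathcal H_n(\lambda)$ increase with $\lambda$ and contain the constant $b_n$, and $\Gamma$ is continuous. We may therefore assume $\kappa>0$ and $\lambda=\kappa/L$, where $L=L_n$. Put $u=e^L=\log(b_n/a_n)$. Fix a small $\varepsilon$, take $\varepsilon'$ from Lemma 2.3, and then $\eta$ from Lemma 2.2.

*Step 1: a finite list of shapes.* Fix a small $\omega>0$ depending only on $\varepsilon$ and $\eta$. For $d$ a power of 2 with $a_n/2\le\lambda d\le b_n/c_0$, let $\mathcal P_d$ consist of the pairs $(J',H')$ such that:

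- $J'\subset I$ is a compact interval with endpoints in $\omega d\mathbb Z$ and length in $[d/2,2d]$;
- $H'$ is 1-Lipschitz on $J'$, takes values in $\omega d\mathbb Z$ at the points of $\omega d\mathbb Z$, and is affine between them;
- $c_0d\le H'\le H_{J'}$.

There are $O(u)$ values of $d$, and $\mathcal P_d$ has $O(1/d)$ members. Call a pair *bad* if the average of $\Psi_n^+(x,\lambda H'(x))$ over $J'$ exceeds $\Gamma(\kappa)+10\varepsilon$. By (2) and Lemma 2.2(c),
$$E\sum_{\text{bad pairs}}|J'|\le C\sum_d\big(u^{-1-\varepsilon}+r_n(c_0\lambda d,2\lambda d)\big)\le C\big(u^{-\varepsilon}+r_n(a_n,b_n)\big)\to0.\tag{15}$$

*Step 2: the upper bound.* Let $h\in\mathcal H_n(\lambda)$, and apply Lemma 2.4 to $H=\min(h/\lambda,\mathrm{dist}(\cdot,I^c))$. Its intervals have length at most $b_n/(c_0\lambda)=o(1)$. Dropping those that come within $b_n/\lambda$ of an endpoint of $I$ loses length $o(1)$. On the others, $h=\lambda H$.

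For such a $J$, choose the power of 2 with $d\le|J|<2d$. It lies in the range used in Step 1. Let $J'$ be the largest interval in $\bar J$ with endpoints in $\omega d\mathbb Z$. At the grid points put $H'=\omega d(\lceil H/(\omega d)\rceil+1)$, and interpolate. Then $H'$ is 1-Lipschitz and $H\le H'\le H+3\omega d$. For small $\omega$ it follows that $(J',H')\in\mathcal P_d$, $H'\le e^\eta H$ and $|J\setminus J'|\le\varepsilon|J|$.

Distinct intervals $J$ give distinct pairs. By Lemma 2.2(a),
$$|\{x:T_n(x,h(x))\in A\}|\le\Gamma(\kappa)+12\varepsilon+|D_n|+\sum_{\text{bad pairs}}|J'|+o(1).$$
The right side does not depend on $h$, and by (15) it equals $\Gamma(\kappa)+12\varepsilon+o_p(1)$.

*Step 3: the lower bound.* Choose powers of 2, $d_1>\dots>d_M$, in $[b_ne^{-3u/4},b_ne^{-u/4}]$, with $d_{l+1}/d_l=2^{-\lceil L^2\rceil}$ and $M$ of order $u/L^2$. A *cell* is a dyadic subinterval $Q$ of $I$ with one of these lengths. Let $J_Q$ be the concentric interval of length $|Q|/(1+2\varepsilon)$, and put $h_Q=\lambda\,\mathrm{dist}(\cdot,Q^c)$. On $J_Q$ we have $h_Q=\lambda H_{J_Q}$, and for large $n$ its values there lie in $[a_ne^{u/5},b_ne^{-u/4}]$. Call $Q$ *successful* if the average of $\Psi_n^-(x,h_Q(x))$ over $J_Q$ exceeds $\Gamma(\kappa)-7\varepsilon$.

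Fix $y\in[0,1)$, and let $Q_1\supset\dots\supset Q_M$ be the cells containing it. Let $F_l$ be the corresponding averages of $\Psi^-=g(G)$. Each $F_l$ depends only on the noise in $Q_l$. For $l<M$, replace the noise in $Q_{l+1}$ by a fresh copy to obtain $\tilde F_l$, and put $\tilde F_M=F_M$. The $\tilde F_l$ are independent, each is distributed as $F_l$, and
$$E\max_l|F_l-\tilde F_l|\le CM(2^{-L^2}/\lambda)^{1/2}\to0 .$$
By (3), $P(\max_l\tilde F_l\le\Gamma(\kappa)-5\varepsilon)\le\exp(-Mu^{-1+\varepsilon/2})\to0$. The error in Lemma 2.2(c) is $O(u^3e^{-cu/5})$. Hence $y$ lies in a successful cell with probability tending to one, uniformly in $y$.

The maximal successful cells are therefore disjoint and have total length $1-o_p(1)$. Put $\hat h_n=\max(a_n,h_Q)$ on each of them, and $\hat h_n=a_n$ elsewhere. Then $\hat h_n\in\mathcal H_n(\lambda)$, and by Lemma 2.2(a),
$$|\{x:T_n(x,\hat h_n(x))\in A\}|\ge\frac{\Gamma(\kappa)-7\varepsilon}{1+2\varepsilon}-o_p(1).$$
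Letting $\varepsilon\to0$ slowly completes the proof. $\square$

**Proof of Corollary 3.2.** Suppose $\lambda_nL_n\to0$, and let $B_n\subset I$ be the nonrandom set where the integrand in (14) is positive. Repeat Steps 1 and 2 of the last proof with $\kappa=\varepsilon^3/4$ and $\varepsilon'=\varepsilon$, replacing $\Psi_n^+$ and $\Psi^+$ by the constant $\pi$ outside $B_n$. Use (4), whose right side is now $u^{-2}$, in place of (2). Uniformly over $h\in\mathcal H_n(\lambda_n)$ this gives
$$|\{x\in B_n:T_n(x,h(x))\in A\}|\le\pi|B_n|+6\varepsilon+o_p(1).$$
Taking expectations proves (14).

For the remaining assertions take $A=\{z:|\mathbf p(0)'\Omega^{1/2}z|>z_0\}$ with $z_0>0$, the rejection region of the two-sided test for $m(x)$. Adding a constant drift $\vartheta$ to $W$ on $[-1,B+1]$ has relative entropy $\vartheta^2(B+2)/2$. For $x\in[0,B]$ it shifts $G(x,1)$ by $\vartheta\int k=\vartheta\Omega^{-1/2}\mathbf p(0)$. Jensen's inequality then gives
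$$\Lambda(t)\ge\gamma\big(A-\vartheta\Omega^{-1/2}\mathbf p(0)\big)-\vartheta^2/(2t).$$
Letting $t\to\infty$ and then $\vartheta\to\infty$ shows that $\Lambda(t)\to1$. By (1), $\Gamma(\kappa)>\pi$ for every $\kappa>0$, and $\Gamma(\kappa)\to1$ as $\kappa\to\infty$.

Whenever $\lambda_nL_n\ge\kappa$, the class $\mathcal H_n(\lambda_n)$ contains the extremal bandwidth function of Theorem 3.2 for $\kappa$. Thus (14) fails for some $\hat h_n$ if $\limsup\lambda_nL_n>0$, and the rejection set can be given measure $1-o_p(1)$ if $\lambda_nL_n\to\infty$. $\square$
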